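# Factorization of Binary Matrices: Kruskal Ranks and Sharp Uniqueness Conditions for Boolean Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean factorization $X=W\wedge H$ of rank $R$ is known to be unique when $X$ contains an $R\times R$ permutation submatrix. This hypothesis forces both factors to contain an identity matrix. In this work, we replace it by inequalities of Kruskal type. Let $k_W$ be the largest $k$ such that every $k$ columns of $W$ are free, define $k_H$ likewise from the rows of $H$, and suppose that $e=k_W+k_H-R$ is at least $3$. If $e(e-1)\ge R$, or if both $k_W$ and $k_H$ exceed $R/2$, we show that $X$ has Boolean rank $R$ and describe all of its rank factorizations. The factorization is then unique unless one entry of a factor can be changed without changing $X$. Both thresholds on $e$ are sharp, and a third condition interpolates between them. The result applies to matrices of arbitrarily large rank that have no $4\times4$ permutation submatrix.

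## 1 Introduction

A real matrix of rank $R$ is a product $X=WH$ with inner dimension $R$. The factors are determined only up to a change of basis, so the columns of $W$ have no individual meaning. The situation improves when sums and products are replaced by the logical operations "or" and "and". The only invertible Boolean matrices are permutations, and one may hope that a Boolean factorization identifies the latent features themselves.

DeSantis, Skau, Truong and Alexandrov [5, Theorem 5] proved that this happens when the *free rank* of $X$ equals its Boolean rank. In that case every feature occurs alone in some row of $W$ and in some column of $H$. Lin and Xu [11] recently characterized identifiability without such pure rows, assuming instead that every possible mixture of the features is observed. For real tensors, Kruskal's theorem [10] needs neither kind of assumption. It asks only that the factors have large *Kruskal ranks*, meaning that all sets of columns up to a certain size are independent.

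In this work, we prove a theorem of Kruskal's kind for Boolean matrices. Let $k_W$ and $k_H$ be the Boolean Kruskal ranks of the factors, let $k$ be the smaller one, and put $e=k_W+k_H-R$. The theorem of [5] is the extreme case $k_W=k_H=e=R$. Our main result, Theorem 2, requires $e\ge3$ and any one of
$$
e(e-1)\ge R,\qquad 2k>R,\qquad (e-2)^4\ge 32(R+1)(R-2k+2).
$$
It shows that the Boolean rank is $R$ and that, up to permutation, the rank factorizations are exactly the pairs $(W',H')$ with $W'\wedge H=X=W\wedge H'$. Thus the factorization is unique exactly when each factor determines the other. For equal Kruskal ranks the hypothesis is $2k\ge R+3$, which is best possible for every $R\ge3$. For arbitrary Kruskal ranks, the condition $e(e-1)\ge R$ is best possible for infinitely many $R$, and asymptotically for all $R$.

In Section 2, we fix the notation. In Section 3, we relate the Kruskal rank to cover-free families and compute it in examples. Section 4 contains the main results. There we show that certain consecutive layers of the Boolean cube embed in the cube in only one way, deduce Theorem 2, and compare it with earlier work. In Section 5, we give applications and prove sharpness. One auxiliary proof is deferred to the Appendix.

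## 2 Definitions

Let $\mathcal B=\{0,1\}$ with the operations $(\vee,\wedge)$, and write $W\wedge H$ for the Boolean matrix product. The *weight* of a vector is its number of ones. We put $[R]=\{1,\dots,R\}$, and write $S+i$ and $S-i$ for adding an element to a set and removing one. Inclusions $\subset$ need not be strict.

**Definition 1.** The *Boolean rank* $\mathrm{rk}_{\mathcal B}(X)$ of $X\in\mathcal B^{N,M}$ is the least $R$ for which $X=W\wedge H$ with $W\in\mathcal B^{N,R}$ and $H\in\mathcal B^{R,M}$. A factorization attaining this minimum is a *rank factorization*. It is *unique* if every rank factorization has the form $(W\wedge P,\ P^\top\wedge H)$ for a permutation matrix $P$.

Following [5], vectors are *free* if distinct nonempty subcollections have distinct joins. Two or more vectors are free exactly when each has a one in a position where the others vanish. The *free rank* $\mathrm{frk}_{\mathcal B}(X)$ is the order of the largest permutation submatrix of $X$ [5, Proposition 7].

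**Definition 2.** The *Boolean Kruskal rank* $k_W$ of $W\in\mathcal B^{N,R}$ is the largest $k\le R$ such that every $k$ columns of $W$ contain a $k\times k$ permutation submatrix. We define $k_H$ in the same way from the rows of $H\in\mathcal B^{R,M}$. The *excess* of the factorization $X=W\wedge H$ is $e=k_W+k_H-R$.

**Definition 3.** An indexed family of sets is *$r$-cover-free* if no member is contained in the union of at most $r$ other members. The empty union is allowed, so members are nonempty. A point is *private* to a member if it belongs to no other member.

Throughout, $A_s\subset[R]$ is the support of row $s$ of $W$, and $B_t\subset[R]$ is the support of column $t$ of $H$. Thus
$$
X_{s,t}=1\iff A_s\cap B_t\neq\emptyset. \tag{1}
$$

The $\ell$-element subsets of $[R]$ form *layer* $\ell$. We use two classical facts about an antichain $\mathcal F$ of subsets of $[R]$ (see [1]).

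- The *LYM inequality* states that $\sum_{F\in\mathcal F}\binom R{|F|}^{-1}\le1$.
- *Sperner's theorem* states that $|\mathcal F|\le\binom R{\lfloor R/2\rfloor}$, with equality only if $\mathcal F$ is layer $\lfloor R/2\rfloor$ or layer $\lceil R/2\rceil$.

## 3 Rank relations

The Kruskal rank can be read from either the rows or the columns of $W$.

**Proposition 1.** *Let $W\in\mathcal B^{N,R}$ and $1\le k\le R$. The following are equivalent:*

1. *$k_W\ge k$.*
2. *Every $S\subset[R]$ with $|S|\ge R-k+1$ is a union of sets $A_s$.*
3. *The supports of the columns of $W$ form a $(k-1)$-cover-free family.*

*Proof.* Each statement says that for every $i\in[R]$ and every $K\subset[R]-i$ with $|K|\le k-1$, some row of $W$ has a one at $i$ and zeros on $K$. For the second statement, take $S=[R]\setminus K$. ∎

Cover-free families go back to Kautz and Singleton [9]. Erdős, Frankl and Füredi [6] asked for the least $n$ such that an $r$-cover-free family on $n$ points can have more than $n$ members. After work including [16], Huang and Liu [8] proved $n\ge r^2+r+2$, and Hu and Zhang [7] proved the conjectured bound $n\ge(r+1)^2$. We need the following related statement. It can be deduced from [7], and we claim no novelty for it. A direct proof is given in the Appendix, so that our results do not depend on these preprints.

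**Proposition 2.** *Let $r\ge1$ and $n\le r(r+1)$. In an $r$-cover-free family with $m$ members on $n$ points, every member has at most $n-m+1$ points.*

**Corollary 1.** *Let $r\ge1$, and let $F_1,\dots,F_m$ be an $r$-cover-free family on $n\le m$ points. Then either $n=m$ and the family consists of all the singletons, or*
$$
\sum_{i=1}^m(|F_i|-1)\ge r(r^2+r+1).
$$

*Proof.* Let $m'$ be the number of members without a private point. If $m'=0$, the private points exhaust the ground set and the first alternative holds.

Suppose that $m'\ge1$. A member $F$ without a private point is covered by at most $|F|$ other members, so $|F|\ge r+1$. These $m'$ members avoid all private points, and hence lie on at most $n-(m-m')\le m'$ points. If $m'\le r(r+1)$, Proposition 2 would give them at most one point each. Therefore $m'\ge r^2+r+1$, and each of them contributes at least $r$ to the sum. ∎

### 3.1 Rank examples

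**Example 1.** Let $1\le a,b\le R$. Let the rows of $W$ list all $a$-subsets of $[R]$, let the columns of $H$ list all $b$-subsets, and put $U_{R,a,b}=W\wedge H$. By Proposition 1,
$$
k_W=R-a+1,\qquad k_H=R-b+1,\qquad e=R-a-b+2.
$$
If $e\ge2$, then $\mathrm{frk}_{\mathcal B}(U_{R,a,b})\le e$, as shown for $a=b$ in [15]. Indeed, suppose that $A_1,\dots,A_j$ and $B_1,\dots,B_j$ index an identity submatrix with $j\ge2$, and choose $x_i\in A_i\cap B_i$. The sets $A_1,B_2,\{x_3\},\dots,\{x_j\}$ are pairwise disjoint, so $a+b+j-2\le R$.

**Example 2.** Let the rows of $W$ list the edges of a simple graph on $[R]$ with minimum degree $d$. Each column has at least $d$ ones, and two columns share at most one of them. No column is covered by $d-1$ others, so $k_W\ge d$.

## 4 Uniqueness of rank factorizations and geometry

Our strategy is to convert a competing factorization into a map between parts of the Boolean cube. In Sections 4.1 and 4.2, we fix integers with
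$$
1\le a<c,\qquad a+c\le R,
$$
and put $L=\{S\subset[R]:a\le|S|\le c\}$. Note that $a<R/2$ and $c<R$.

**Definition 4.** A map $f$ from $L$ to the subsets of $[R]$ is an *embedding* if $S\subset T\iff f(S)\subset f(T)$ for all $S,T\in L$. It is *standard* if there is a permutation $\pi$ of $[R]$ with $f(S)=\pi(S)$ for all $S\in L$.

An embedding is injective and maps each layer to an antichain. By *relabelling*, we mean composing $f$ with a permutation of the target copy of $[R]$.

### 4.1 Uniqueness from one neighborhood

We first show that an embedding which is standard near one set is standard everywhere.

**Proposition 3.** *Let $f$ be an embedding, let $a\le\ell<c$, and let $A_0$ be an $\ell$-set. If $f(A)=A$ for every $\ell$-set $A$ with $|A\setminus A_0|\le1$, then $f(S)=S$ for all $S\in L$.*

*Proof.* Suppose that, for some $\rho\ge1$, the map $f$ fixes every $\ell$-set $A$ with $|A\setminus A_0|\le\rho$.

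Let $C$ be an $(\ell+1)$-set with $|C\setminus A_0|\le\rho+1$. At least two $\ell$-subsets of $C$ are fixed, so $C\subset f(C)$. Suppose that $z\in f(C)\setminus C$. Delete two elements of $C$, as many as possible from $C\setminus A_0$, and add $z$. The resulting $\ell$-set $A$ has $|A\setminus A_0|\le\rho$. Thus $f(A)=A\subset f(C)$, although $A\not\subset C$. This contradiction shows that $f(C)=C$.

Now let $A$ be an $\ell$-set with $|A\setminus A_0|=\rho+1$, and choose distinct $u,v\in A_0\setminus A$. By the preceding paragraph,
$$
f(A)\subset f(A+u)\cap f(A+v)=A.
$$
For $z\in A$, the set $C=A-z+u+v$ is also fixed and does not contain $A$. Hence $f(A)\not\subset C$, which forces $z\in f(A)$. So $f(A)=A$, and by induction $f$ fixes all of layer $\ell$.

Finally, let $S\in L$. If $|S|\ge\ell$, then $S$ and $f(S)$ have the same $\ell$-subsets. If $|S|\le\ell$, they have the same $\ell$-element supersets. Since $1\le\ell<R$, either statement gives $f(S)=S$. ∎

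The next result reduces the problem to a bound on sizes. The last part of its proof is a form of the familiar description of the automorphisms of a Johnson graph [2]; see also [13].

**Proposition 4.** *If an embedding satisfies $|f(A)|\le a$ for every $a$-set $A$, then it is standard.*

*Proof.* The images of the $a$-sets form an antichain with $\binom Ra$ members. Since $a<R/2$, the LYM inequality forces all of them to have size $a$. Thus $f$ permutes layer $a$. If $|C|=a+1$, then $f(C)$ has exactly $a+1$ subsets of size $a$, so $|f(C)|=a+1$.

Fix an $a$-set $A_0$. After relabelling, $f(A_0)=A_0$ and $f(A_0+i)=A_0+i$ for all $i\notin A_0$. For $j\in A_0$ we then have
$$
f(A_0+i-j)=A_0+i-\sigma_i(j),
$$
where $\sigma_i$ is a permutation of $A_0$. For $i\ne i'$, the sets $A_0+i-j$ and $A_0+i'-j$ lie in a common $(a+1)$-set. So do their images, and hence $\sigma_i(j)=\sigma_{i'}(j)$. Relabelling within $A_0$ makes every $\sigma_i$ the identity, and Proposition 3 applies. ∎

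### 4.2 Uniqueness of the embedding

**Theorem 1.** *Put $e=c-a+2$. Every embedding of $L$ is standard if at least one of the following holds:*

- *(a) $e(e-1)\ge R$;*
- *(b) $c\ge\lfloor R/2\rfloor$;*
- *(c) $(c-a)^4\ge32(R+1)(R-2c)$.*

*Proof.* Let $f$ be an embedding.

*Case (a).* Let $A$ be an $a$-set, and let $S$ be obtained by deleting one of its elements. Consider the $R-a+1\ge2$ sets $f(S+i)$ with $i\notin S$. Suppose that $J$ is disjoint from $S+i$ and $1\le|J|\le e-1$. Then $S\cup J\in L$, and $f(S\cup J)$ contains every $f(S+j)$ with $j\in J$ but does not contain $f(S+i)$. The family is therefore $(e-1)$-cover-free. Proposition 2 gives
$$
|f(A)|\le R-(R-a+1)+1=a,
$$
and Proposition 4 applies.

*Case (b).* Put $h=\lfloor R/2\rfloor$, so that $a\le h\le c$. By Sperner's theorem, $f$ maps layer $h$ onto layer $h$, or else $R=2h+1$ and $f$ maps layer $h$ onto layer $h+1$.

We rule out the second possibility. If $c>h$, the images of the $(h+1)$-sets would form an antichain of maximum size whose members have more than $h+1$ elements, contrary to Sperner's theorem. If $c=h$, then $h\ge2$ and $L$ contains an $(h-1)$-set $S$. It lies in exactly $h+2$ sets of size $h$. Hence $f(S)$ has some size $s\le h$ and lies in exactly $h+2$ sets of size $h+1$. However, the number of these sets is $\binom{2h+1-s}{h}$. This equals $h+1$ when $s=h$, and is at least $\binom{h+2}2>h+2$ when $s<h$.

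So $f$ preserves layer $h$. Extend an $a$-set $A$ to an $h$-set one element at a time. The image grows strictly at each step, so $|f(A)|\le a$. Proposition 4 applies again.

*Case (c).* We may assume that (b) fails. Then $R-2c\ge2$, and (c) gives $d:=c-a\ge2$. Suppose that $f$ is not standard. We estimate the average growth of $|f(S)|$ in two ways.

Let $\mu_\ell$ be the mean of $|f(S)|$ over layer $\ell$. Let $\varphi$ be the piecewise linear function on $[0,R]$ with $\varphi(j)=\binom Rj^{-1}$ at the integers. It is convex, because the binomial coefficients are log-concave. It is also symmetric about $R/2$ and strictly decreasing on $[0,\lfloor R/2\rfloor]$. The LYM and Jensen inequalities give $\varphi(\mu_\ell)\le\varphi(\ell)$, and hence $\ell\le\mu_\ell\le R-\ell$ for $a\le\ell\le c$. The numbers $\delta_\ell=\mu_{\ell+1}-\mu_\ell-1$ are nonnegative, and
$$
\sum_{\ell=a}^{c-1}\delta_\ell=\mu_c-\mu_a-(c-a)\le R-2c. \tag{2}
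$$

Next, fix $a<\ell<c$ and put $r=r_\ell=\min(\ell-a,c-\ell)$. For an $\ell$-set $S$, define
$$
U_i=f(S+i)\setminus f(S)\quad(i\notin S),\qquad D_j=f(S)\setminus f(S-j)\quad(j\in S).
$$
Both families are $r$-cover-free:

- If $J$ is disjoint from $S+i$ and $|J|\le r$, then a point of $f(S+i)\setminus f(S\cup J)$ lies in $U_i$ and in no $U_{i'}$ with $i'\in J$.
- If $J\subset S-j$ and $|J|\le r$, then a point of $f(S\setminus J)\setminus f(S-j)$ lies in $D_j$ and in no $D_{j'}$ with $j'\in J$.

We claim that
$$
\sum_{i\notin S}(|U_i|-1)+\sum_{j\in S}(|D_j|-1)\ge r(r^2+r+1). \tag{3}
$$
Suppose not. The first family has $R-\ell$ members on $R-|f(S)|$ points, and the second has $\ell$ members on $|f(S)|$ points. One of them has at least as many members as points, so Corollary 1 gives $|f(S)|=\ell$. Corollary 1 then applies to both families and shows that both consist of singletons. After relabelling, $f$ fixes $S$, every $S+i$ and every $S-j$. The set $f(S-j+i)$ lies strictly between $S-j$ and $S+i$ and differs from $S$, so it equals $S-j+i$. By Proposition 3, $f$ is standard. This contradiction proves (3).

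Averaging (3) over $S$ gives
$$
(R-\ell)\delta_\ell+\ell\delta_{\ell-1}\ge r_\ell(r_\ell^2+r_\ell+1).
$$
When we sum over $a<\ell<c$, each $\delta_\ell$ receives a coefficient of at most $(R-\ell)+(\ell+1)=R+1$. By (2),
$$
(R+1)(R-2c)\ge\sum_{a<\ell<c}(r_\ell^3+r_\ell).
$$
If $d=2h$, then $\sum r_\ell^3=h^2(h^2+1)/2>d^4/32$. If $d=2h+1\ge3$, then
$$
\sum(r_\ell^3+r_\ell)=\frac{(d^2-1)^2}{32}+\frac{d^2-1}4>\frac{d^4}{32}.
$$
In both cases we contradict (c). ∎

### 4.3 Uniqueness of the decomposition

We can now prove the main result. The Boolean rank of $X$ is not assumed to be known.

**Theorem 2.** *Let $X=W\wedge H$ with $W\in\mathcal B^{N,R}$ and $H\in\mathcal B^{R,M}$. Put $e=k_W+k_H-R$ and $k=\min(k_W,k_H)$. Suppose that $e\ge3$ and that at least one of the following holds:*

- *(a) $e(e-1)\ge R$;*
- *(b) $2k>R$;*
- *(c) $(e-2)^4\ge32(R+1)(R-2k+2)$.*

*Then $\mathrm{rk}_{\mathcal B}(X)=R$. The rank factorizations of $X$ are exactly the pairs $(W'\wedge P,\ P^\top\wedge H')$, where $P$ is a permutation matrix and*
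$$
W'\wedge H=X=W\wedge H'. \tag{4}
$$
*Every such $W'$ agrees with $W$ in each row where $W$ has weight less than $k_H$. Every such $H'$ agrees with $H$ in each column where $H$ has weight less than $k_W$.*

*Proof.* By transposing, we may assume that $k_W\ge k_H$. Put
$$
a=R-k_W+1,\qquad b=R-k_H+1,\qquad c=R-b=k_H-1.
$$
Then $a\ge1$, $c-a=e-2\ge1$ and $a+c\le R$. Conditions (a), (b) and (c) become the corresponding conditions of Theorem 1.

Let $X=W'\wedge H'$ have inner dimension at most $R$. Pad the factors with zeros so that the inner dimension is $R$, and let $A'_s,B'_t$ be the corresponding supports. Define
$$
f(S)=\bigcup_{s:\,A_s\subset S}A'_s,\qquad g(T)=\bigcup_{t:\,B_t\subset T}B'_t.
$$
By Proposition 1, sets of size at least $a$ are unions of sets $A_s$, and sets of size at least $b$ are unions of sets $B_t$. Applying (1) to both factorizations, we obtain
$$
f(S)\cap g(T)\ne\emptyset\iff S\cap T\ne\emptyset\qquad(|S|\ge a,\ |T|\ge b). \tag{5}
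$$

The map $f$ preserves inclusion. If $S,C\in L$ and $S\not\subset C$, then by (5) the set $g([R]\setminus C)$ meets $f(S)$ and misses $f(C)$. Hence $f$ is an embedding of $L$, and it is standard by Theorem 1. Every point of $[R]$ therefore lies in some $A'_s$. So no padding occurred, and $\mathrm{rk}_{\mathcal B}(X)=R$.

Permute the columns of $W'$ and the rows of $H'$ so that $f(S)=S$ on $L$. Let $|T|=b$. By (5), $g(T)$ misses $f([R]\setminus T)=[R]\setminus T$. For $i\in T$, there is an $a$-set $S$ with $S\cap T=\{i\}$, and (5) gives $i\in g(T)$. Thus $g(T)=T$.

By (1), $A_s$ meets a $b$-set $T$ if and only if $A'_s$ meets $g(T)$. Likewise, $B_t$ meets an $a$-set $S$ if and only if $B'_t$ meets $f(S)$. We conclude that
$$
A_s,A'_s\text{ meet the same $b$-sets},\qquad B_t,B'_t\text{ meet the same $a$-sets}. \tag{6}
$$
Observe that (6) also holds for any pair $(W',H')$ satisfying (4). This is because $b$-sets are unions of sets $B_t$, and $a$-sets are unions of sets $A_s$.

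It remains to show that, under (6), the equation $W'\wedge H'=X$ is equivalent to (4). Taking complements in (6), the sets $A_s$ and $A'_s$ lie in the same sets of size $k_H-1$. A set with at most $k_H-1$ elements is the intersection of its supersets of size $k_H-1$, since $k_H-1<R$. Hence either $A_s=A'_s$, or both have at least $k_H$ elements. In the same way, either $B_t=B'_t$, or both have at least $k_W$ elements. This proves the last two assertions of the theorem.

Now compare the $(s,t)$ entries of the four products.

- If $A_s=A'_s$, then $W'\wedge H$ agrees with $X$ there, and $W\wedge H'$ agrees with $W'\wedge H'$.
- If $B_t=B'_t$, then $W\wedge H'$ agrees with $X$ there, and $W'\wedge H$ agrees with $W'\wedge H'$.
- Otherwise, all four entries equal one, because $k_H+k_W>R$.

In every case the required equivalence holds at $(s,t)$. ∎

**Corollary 2.** *Under the hypotheses of Theorem 2, the following are equivalent:*

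1. *The factorization $X=W\wedge H$ is unique.*
2. *$H$ is unique for the fixed $W$, and $W$ is unique for the fixed $H$.*
3. *Changing any single entry of $W$ or $H$ changes the product.*

*They hold if all rows of $W$ have weight less than $k_H$ and all columns of $H$ have weight less than $k_W$.*

*Proof.* Theorem 2 shows that statement 2 implies statement 1, and it gives the final assertion. Since $k\ge e\ge3$, the columns of $W$ are distinct, as are the rows of $H$. No nontrivial permutation fixes either factor, so statement 1 implies statement 3.

Suppose that statement 2 fails. By symmetry, assume that $W\wedge h=W\wedge h'$ for a column $h$ of $H$ and some $h'\ne h$. If $h'$ has a one where $h$ has a zero, changing that entry of $h$ gives a vector between $h$ and $h\vee h'$. Otherwise, changing an entry where they differ gives a vector between $h'$ and $h$. In both cases the product is unchanged, so statement 3 fails. ∎

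If $\mathrm{frk}_{\mathcal B}(X)=\mathrm{rk}_{\mathcal B}(X)=R$, both factors of a rank factorization contain an $R\times R$ permutation matrix. Then $k_W=k_H=e=R$, and statement 2 is immediate. For $R\ge3$, Corollary 2 therefore contains [5, Theorem 5]. It also turns the condition that one factor determines the other, studied in [5, Section 4.2], into a test for uniqueness of the whole decomposition.

Other uniqueness results appear in [4], for hierarchical classes models, and in [12], which examines one rank-one term at a time. The characterization of Lin and Xu [11] is verified by a satisfiability computation. In matrix terms, it assumes that every vector $W\wedge h$ occurs as a column of $X$, so one may take $k_H=R$. In that setting, Theorem 2 shows that $W$ is determined whenever $k_W\ge3$ and $k_W(k_W-1)\ge R$. It also covers data in which most mixtures are absent.

Two special cases overlap with earlier work. When one factor is the identity, case (a) is a statement about cover-free families that follows from [7]. When $X=U_{R,a,a}$, the value of the rank is due to Parnas, Ron and Shraibman [14]. The use of Sperner's theorem to bound Boolean rank goes back to [3].

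## 5 Applications and sharpness

### 5.1 Unique factorizations without pure rows or columns

**Example 3.** For $a\ge1$, the matrix $U_{2a+1,a,a}$ has $k_W=k_H=a+2$ and $e=3$. By Corollary 2, it has Boolean rank $2a+1$ and a unique factorization. By Example 1, its free rank is at most $3$.

**Example 4.** Let the rows of $W$ and the columns of $H$ list the edges of any two graphs on $[R]$ with minimum degree at least $(R+3)/2$. By Example 2 and Corollary 2, the product has rank $R$ and a unique factorization. Here $N,M\le\binom R2$, and no feature occurs alone.

**Example 5.** Fix $0<p<1/4$. Let $W$ and $H$ have independent Bernoulli($p$) entries, with $N=M=\lceil R^2(1-p)^{-R/2}\rceil$. Put $k_0=\lceil(R+3)/2\rceil$. A union bound gives
$$
\Pr(k_W<k_0)\le R2^R\exp\bigl(-Np(1-p)^{k_0-1}\bigr)\to0.
$$
The probability that some row of $W$ has weight at least $R/2$ is at most $N(4p(1-p))^{R/2}$, which also tends to zero. The same bounds hold for $H$. The factorization is therefore unique with probability tending to one.

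By contrast, a prescribed unit row occurs with probability at most $Np(1-p)^{R-1}$. The hypothesis of [5] thus needs $N$ of order at least $(1-p)^{-R}$, essentially the square of the number used here.

### 5.2 Failure below the thresholds

**Proposition 5.**

1. *Let $R\ge3$ and $k_1,k_2\in[R]$ with $k_1+k_2\le R+2$. The conclusion of Theorem 2 fails for some factors with $k_W=k_1$ and $k_H=k_2$.*
2. *Let $p$ be a prime power and $R\ge p^2+p+1$. The conclusion fails for some factors with $e=p+1$.*
3. *For each $e\ge3$ there is $\alpha>0$ with the following property. Whenever $e\le k\le\alpha R$, there are factors with $k_H=k$ and $k_W=R+e-k$ whose product has Boolean rank less than $R$.*

*Proof.* (1) Take $X=U_{R,a,b}$ with $a=R-k_1+1$ and $b=R-k_2+1$. If $a+b>R$, then $X$ is the all-ones matrix and has rank one.

Otherwise $a+b=R$, and $X_{A,B}=0$ exactly when $B=[R]\setminus A$. All rows of $W$ have weight $a<k_H$, so the conclusion would determine the left factor up to a permutation of its columns. If $a\ne b$, complementing all the sets $A$ and $B$ gives a factorization with different row weights. If $a=b$, every bijection $\sigma$ of layer $a$ gives a factorization, through $A\mapsto\sigma(A)$ and $B\mapsto[R]\setminus\sigma([R]\setminus B)$. Since $a\ge2$, this produces $\binom Ra!>R!$ different left factors.

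(2) Let $H$ be the direct sum of the line–point incidence matrix of a projective plane of order $p$ and an identity matrix, with total order $R$. A line is covered by $p+1$ other lines but not by $p$, so $k_H=p+1$. Take $W=I$, which gives $e=p+1$. The rows of $W$ have weight less than $k_H$, but $I\wedge H=H\wedge I$ and $H$ is not a permutation matrix.

(3) Take $X=U_{R,a,b}$ with $a=k-e+1$ and $b=R-k+1$. Index each column by the complement $C$ of its $b$-set. Then $|C|=a+e-2$, and $X_{A,C}=1$ exactly when $A\not\subset C$.

For $Z\subset[R]$, consider the pairs satisfying
$$
|A\cap Z|\equiv|C\cap Z|+1\pmod e. \tag{7}
$$
They form a union of at most $e$ rectangles, one for each residue. If $A\subset C$, then $0\le|C\cap Z|-|A\cap Z|\le e-2$, so (7) fails. These rectangles therefore contain only ones.

If $A\not\subset C$, then $C\setminus A$ has at least $e-1$ elements. Varying $Z$ on $e-1$ of them gives every residue of $|C\cap Z|$ and leaves $|A\cap Z|$ unchanged. So a uniformly random $Z$ satisfies (7) with probability at least $2^{1-e}$. There are at most $(3R/k)^{2k}$ pairs $(A,C)$. By a union bound, some collection of $\lceil2^ek\ln(3R/k)\rceil$ sets $Z$ covers all the ones. Hence
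$$
\mathrm{rk}_{\mathcal B}(X)\le e\,\lceil2^ek\ln(3R/k)\rceil,
$$
which is less than $R$ when $k/R$ is sufficiently small in terms of $e$. ∎

Part 1 shows that, for $R\ge3$ and Kruskal ranks exceeding $R/2$, the condition $e\ge3$ is exactly what is needed.

Next, let $e^*(R)$ be the least integer such that $e\ge e^*(R)$ guarantees the conclusion of Theorem 2 for all factors of inner dimension $R$. For a prime power $p$, part 2 and Theorem 2(a) give
$$
e^*(R)=p+2\qquad\text{whenever}\quad p^2+p+1\le R\le(p+1)(p+2).
$$
Since the ratio of consecutive primes tends to one, they also give $e^*(R)=(1+o(1))\sqrt R$.

Between these cases, Theorem 2(c) shows that an excess of order $(R(j+1))^{1/4}$ suffices when $k\ge R/2-j$ with $j\ge0$. Part 3 shows that no fixed excess suffices for all ratios $k/R$, even when both Kruskal ranks are linear in $R$. We do not claim that condition (c) is sharp, and the exact threshold in this intermediate range remains open.

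## 6 Appendix

### 6.1 A random covering procedure

**Proposition 6.** *Let $(S_x)_{x\in F}$ be a finite family of nonempty subsets of a finite set $\Omega$. There is a random set $J\subset F$, with random integers $1\le t_x\le|S_x|$ for $x\in J$, such that:*

1. *some set of $|J|$ points of $\Omega$ meets every $S_x$;*
2. *$\sum_{x\in J}t_x\le|\Omega|$;*
3. *$\mathbb E[\mathbf 1_{x\in J}/t_x]\le1/|S_x|$ for every $x$, where the ratio is zero if $x\notin J$.*

*Proof.* Initially every index $x$ is active and $T_x=S_x$. While an active index remains, perform the following step.

- Choose an active $y$ with $|T_y|$ smallest, put $y$ in $J$, and set $t_y=|T_y|$.
- Draw $\omega$ uniformly from $T_y$, and deactivate every $x$ with $\omega\in T_x$.
- For each remaining active $x$, replace $T_x$ by $T_x\setminus T_y$.

The new sets are nonempty, because $T_x\subset T_y$ would force $T_x=T_y$ and hence $\omega\in T_x$. The chosen sets $T_y$ are pairwise disjoint, and the drawn points meet every $S_x$. This proves the first two statements.

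Let $Y_x$ equal $1/|T_x|$ while $x$ is active, $1/t_x$ once $x$ is in $J$, and zero if $x$ is deactivated without entering $J$. It can change only in a step where $x$ is active and $x\ne y$. In such a step, put $u=|T_x\cap T_y|$. If $u=|T_y|$, then $Y_x$ becomes zero. Otherwise, since $|T_y|\le|T_x|$, its conditional expectation after the step is
$$
\frac{1-u/|T_y|}{|T_x|-u}\le\frac1{|T_x|}.
$$
Thus $\mathbb E Y_x$ never increases, which proves the third statement. ∎

### 6.2 Proof of Proposition 2

Put $q=r+1$, and write the family as $F_0,\dots,F_m$, so that it now has $m+1$ members. We must show that $n_1:=n-|F_0|$ is at least $m$. We use induction on $m$, the case $m=0$ being trivial. If some $F_j$ with $j\ge1$ has a private point, delete that member and that point and apply induction. We may therefore assume that no such member has a private point.

For each $j\ge1$, apply Proposition 6 with
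$$
F=F_j,\qquad\Omega=\{0,\dots,m\}-j,\qquad S_x=\{l\in\Omega:x\in F_l\}.
$$
Call the resulting set $J_j$ and the integers $t_{j,x}$. Since the family is $r$-cover-free, we always have
$$
|J_j|\ge q,\qquad\sum_{x\in J_j}t_{j,x}\le m. \tag{8}
$$

Let $\varepsilon_x=0$ if $x\in F_0$, and $\varepsilon_x=1$ otherwise. Define a finite measure on pairs $(x,t)$ by
$$
\nu(x,t)=\frac1{t+\varepsilon_x}\sum_{j=1}^m\Pr(x\in J_j,\ t_{j,x}=t).
$$
For a point $x$ of $F_1\cup\dots\cup F_m$, the size $s=|S_x|$ does not depend on $j$, and exactly $s+\varepsilon_x$ of the sets $F_1,\dots,F_m$ contain $x$. For $1\le t\le s$,
$$
\frac1{t+\varepsilon_x}\le\frac{s}{s+\varepsilon_x}\cdot\frac1t.
$$
The third statement of Proposition 6 now gives $\sum_t\nu(x,t)\le1$. Writing $u=t+\varepsilon_x$ and using (8), we obtain
$$
\int d\nu\le n,\qquad\int\varepsilon_x\,d\nu\le n_1,\qquad\int u\,d\nu\ge qm,\qquad\int ut\,d\nu\le m^2.
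$$

Since $t$ is an integer and $u-t\in\{0,1\}$, any two pairs satisfy $(t-t')(u-u')\ge0$. Integrating against $\nu\times\nu$ gives
$$
nm^2\ge\int d\nu\int ut\,d\nu\ge\int u\,d\nu\int t\,d\nu\ge qm(qm-n_1).
$$
Hence $qn_1\ge m(q^2-n)\ge qm$, because $n\le q(q-1)$. Thus $n_1\ge m$. ∎
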